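# Complete Identification of Causal Effects Under Constraints on the Observational Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Darwiche proved that their c-component method, which identifies causal effects using Arithmetic Circuits (ACs), is complete when strict positivity is the only constraint. We extend this theorem to arbitrary constraints on the observational distribution, under a regularity condition that strengthens positivity. The result covers fully-known distributions. It also covers, under positivity alone, all constraints on the parameters of variables without hidden parents. From the causal graph we construct two ACs that serve for all these constraints: one vanishes exactly when the effect is identifiable, and the other then computes the effect. For a fully-known distribution, the test takes polynomially many arithmetic operations in the size of its table. We also give a complete graphical criterion for whether any regular distribution makes an effect identifiable, and we show that regularity cannot be dropped.

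## 1 Introduction

Suppose a school wants to know how often students would pass an exam if tutoring were mandatory, but has only records of voluntary attendance. The quantity of interest is a causal effect $\Pr_{\mathbf x}(\mathbf y)$, and the records provide an observational distribution $\Pr(\mathbf V)$. Classical algorithms decide whether a causal graph lets us compute the former from *every* strictly positive $\Pr(\mathbf V)$ (Tian and Pearl 2003; Shpitser and Pearl 2006; Huang and Valtorta 2006). When they fail, the effect may still be determined by the distribution that the school actually has.

Chen and Darwiche (2024) study such questions as *constrained identifiability*. They compile the effect into an AC and look for an *invariant-cut*, whose nodes can all be computed from $\Pr(\mathbf V)$. Their Theorem 1 states that a method based on c-components is complete under the constraint $\Pr(\mathbf V)>0$. They treat other constraints, including a fully-known $\Pr(\mathbf V)$, through examples and leave a complete method open.

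For context-specific independence (CSI), sound methods appear in (Tikka et al. 2019; Chen and Darwiche 2026), and a complete method for contexts on observed roots appears in (Mokhtarian et al. 2022). For a fully-known distribution, one can in principle compute sharp bounds on the effect and see whether they coincide. The general methods for this solve nonconvex polynomial programs, which can have exponentially many unknowns in the size of the table (Zhang et al. 2022; Duarte et al. 2024). See (Bellot 2026) for graphs in which a linear program suffices.

We make three contributions.

1. The c-component method is complete for every *admissible* constraint on $\Pr(\mathbf V)$, with one explicit AC for all such constraints (Theorem 1). Strict positivity is one admissible constraint. A second AC gives an exact test of identifiability that involves no optimization.
2. A graphical structure, which we call a *barrier*, characterizes the effects that are unidentifiable at every regular distribution. It can be found in polynomial time (Theorem 2).
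3. Without admissibility the method is incomplete, even for three binary variables under strict positivity (Proposition 3).

We build on several known ideas. The identities for c-factors are due to Tian and Pearl (2002, 2003). Our coordinates for c-factors adapt the Möbius parameters of nested Markov models (Shpitser et al. 2011; Evans and Richardson 2019). Evans (2018) showed that hidden-variable models have the full dimension of the nested model. We need a stronger statement of this kind, which includes the unidentifiable coordinates and holds near every regular model. Its proof uses parities along a spanning tree, a device from the hedge construction of Shpitser and Pearl (2006).

Section 2 fixes notation, and Section 3 describes the constraints. Section 4 constructs the two ACs and states the completeness theorem. Section 5 introduces barriers, Section 6 gives examples, and Section 7 concludes. Proofs are in the Appendix.

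## 2 Technical Preliminaries

The causal graph $G$ is a DAG with $n$ observed variables $\mathbf V$ and hidden variables $\mathbf U$. Hidden variables are roots and may have any number of children. Each observed variable has a fixed finite set of at least two states, named $0,1,\dots$. We let $N$ be the number of instantiations of $\mathbf V$.

A *model* specifies finitely many states for each hidden variable and a conditional probability table (CPT) for every variable. We write $\theta_V(\mathbf v,\mathbf u)$ for the entry of the CPT of $V$ selected by $\mathbf v,\mathbf u$. The treatments $\mathbf X$ and outcomes $\mathbf Y\neq\emptyset$ are disjoint subsets of $\mathbf V$, with fixed states $\mathbf x,\mathbf y$.

**Definition 1** (Chen and Darwiche 2024). Given a set of models $\mathcal M$, the effect $\Pr_{\mathbf x}(\mathbf y)$ is *identifiable* wrt $\langle G,\mathbf V,\mathcal M\rangle$ if models in $\mathcal M$ that agree on $\Pr(\mathbf V)$ always agree on $\Pr_{\mathbf x}(\mathbf y)$.

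For $\mathbf S\subseteq\mathbf V$, let $\mathrm{pa}(\mathbf S)$ be the set of observed parents of members of $\mathbf S$. A *leaf* of $\mathbf S$ is a member of $\mathbf S\setminus\mathrm{pa}(\mathbf S)$. Join two members of $\mathbf S$ when they share a hidden parent. The resulting connected components are the *c-components* of $\mathbf S$, and $\mathbf S$ is *connected* if it has exactly one. The *c-factor* of $\mathbf S$ is

$$Q[\mathbf S](\mathbf v)=\sum_{\mathbf u}\Pr(\mathbf u)\prod_{V\in\mathbf S}\theta_V(\mathbf v,\mathbf u).$$

It has one *entry* for each instantiation of $\mathbf S\cup\mathrm{pa}(\mathbf S)$. We have $Q[\emptyset]=1$, $Q[\mathbf V]=\Pr(\mathbf V)$, and

$$Q[\mathbf S]=\prod_{\mathbf T\text{ a c-component of }\mathbf S}Q[\mathbf T],\tag{1}$$

$$\sum_{L}Q[\mathbf S]=Q[\mathbf S\setminus\{L\}]\quad\text{for each leaf }L\text{ of }\mathbf S.\tag{2}$$

**Definition 2.** A set is *derivable* from $\mathbf S$ if it is reached from $\mathbf S$ by zero or more steps, each of which deletes a leaf or passes to a c-component. Following Chen and Darwiche, we call the sets derivable from $\mathbf V$ *$\mathbf V$-computable*.

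**Proposition 1** (Tian and Pearl). *Over models with $\Pr(\mathbf V)>0$, the c-factor of a $\mathbf V$-computable set is a continuous rational function of $\Pr(\mathbf V)$. All these c-factors can be computed from $\Pr(\mathbf V)$ with $O(nN^2)$ arithmetic operations.*

Let $\mathbf D$ consist of $\mathbf Y$ and its observed ancestors in the graph with $\mathbf X$ deleted. Let $\mathbf D_1,\dots,\mathbf D_k$ be the c-components of $\mathbf D$. Then $\mathrm{pa}(\mathbf D)\subseteq\mathbf D\cup\mathbf X$, and

$$\Pr\nolimits_{\mathbf x}(\mathbf y)=\sum_{\mathbf d}Q[\mathbf D](\mathbf x,\mathbf d)=\sum_{\mathbf d}\prod_{j=1}^kQ[\mathbf D_j](\mathbf x,\mathbf d).\tag{3}$$

Throughout, sums over $\mathbf d$ range over the instantiations of $\mathbf D$ that agree with $\mathbf y$.

**Definition 3.** A *c-circuit* is a circuit of $+$ and $\times$ nodes whose inputs are real constants and entries of $\mathbf V$-computable c-factors.

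Attaching the standard AC for each entry turns a c-circuit into an AC over model parameters, on which the c-component method finds an invariant-cut. Conversely, the part of an AC above such a cut is a c-circuit. The theorem of Chen and Darwiche thus says that an effect is identifiable under $\Pr(\mathbf V)>0$ iff a c-circuit computes it in all models with $\Pr(\mathbf V)>0$. Our circuits will use the constant $-1$.

The numbers of hidden states may also be fixed, provided they are large enough. Suppose there are $\ell$ c-factor entries in total. The vector of these entries is an average over the states of any one hidden variable. Carathéodory's theorem, applied to each hidden variable in turn, shows that $\ell+1$ states per variable realize every such vector.

## 3 Observational Constraints

An *observational constraint* is a set $\mathcal P$ of strictly positive distributions on $\mathbf V$, each induced by some model of $G$. We write $\mathcal M[\mathcal P]$ for the set of all models with $\Pr(\mathbf V)\in\mathcal P$. An effect is *identifiable at $P$* if it is identifiable wrt $\langle G,\mathbf V,\mathcal M[\{P\}]\rangle$. This is the case of a fully-known distribution.

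**Definition 4.** A model is *regular* if $\Pr(\mathbf V,\mathbf u^\star)>0$ for at least one hidden instantiation $\mathbf u^\star$. A distribution on $\mathbf V$ is *regular* if some regular model induces it.

Strict positivity asks that every $\mathbf v$ be possible under some $\mathbf u$. Regularity asks that one $\mathbf u$, however unlikely, work for all $\mathbf v$. It holds, for instance, when the true model has strictly positive CPTs. The competing models in $\mathcal M[\mathcal P]$ need not be regular.

**Definition 5.** An observational constraint $\mathcal P$ is *admissible* if each of its members is a limit of regular members of $\mathcal P$.

Call an observed variable *unconfounded* if it has no hidden parent.

**Proposition 2.** *The following are admissible observational constraints:*

1. *any set of regular distributions, including a single one;*
2. *strict positivity alone;*
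3. *strict positivity together with any condition on the CPTs of the unconfounded variables.*

The third case includes CSIs, equal parameters, known parameters and inequalities for these CPTs, and it places no restriction on the rest of the graph. The next result shows that the completeness theorem does not extend to all observational constraints.

**Proposition 3.** *Let $G$ have edges $Z\to X\to Y$ and $X\leftarrow U\to Y$, with $Z,X,Y$ binary and $U$ hidden. There is an observational constraint $\mathcal P$ such that $\Pr_{X=1}(Y=1)$ is identifiable wrt $\langle G,\mathbf V,\mathcal M[\mathcal P]\rangle$, but no c-circuit computes it on $\mathcal M[\mathcal P]$.*

The example makes an instrumental inequality (Pearl 1995) tight. Kivva et al. (2026) give a related failure of identifying formulas when the data are overlapping marginals.

## 4 Testing Identifiability Using Two Arithmetic Circuits

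We first rewrite (3) as a polynomial in certain c-factor entries. We then show that the unknown ones among these entries can vary independently while $\Pr(\mathbf V)$ stays fixed.

### 4.1 AC Construction

**Definition 6.** An *atom* is an entry $Q[\mathbf T](\mathbf v)$ such that $\mathbf T$ is connected and no leaf of $\mathbf T$ has state $0$ in $\mathbf v$. It is *known* if $\mathbf T$ is $\mathbf V$-computable, and *free* otherwise. The *atom vector* of a model lists the values of all atoms.

An entry of a connected set $\mathbf T$ that is not an atom has a leaf $L$ in state $0$. By (1) and (2),

$$Q[\mathbf T](\mathbf v)=\prod_{\mathbf T'}Q[\mathbf T'](\mathbf v)-\sum_{l\neq0}Q[\mathbf T](\mathbf v^{L\leftarrow l}),\tag{4}$$

where $\mathbf T'$ ranges over the c-components of $\mathbf T\setminus\{L\}$, and $\mathbf v^{L\leftarrow l}$ is $\mathbf v$ with $L$ set to $l$.

Starting from (3), repeatedly apply (4) to entries that are not atoms and whose sets are not $\mathbf V$-computable. Always choose the first eligible leaf in a fixed order. This process terminates (Lemma 1 in the Appendix). Collecting terms gives the *normal form*

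$$\Pr\nolimits_{\mathbf x}(\mathbf y)=\sum_m C_m\cdot m,\tag{5}$$

which holds in every model. Each $m$ is a monomial in free atoms, possibly the empty monomial $1$. Each $C_m$ is a polynomial in entries of $\mathbf V$-computable c-factors. All sets that occur are derivable from $\mathbf D$. Define

$$\Phi=C_1,\qquad\Delta=\sum_{m\neq1}C_m^2 .$$

By Proposition 1, these have well-defined values $\Phi(P)$ and $\Delta(P)$ at every strictly positive $P$ induced by $G$. If every $\mathbf D_j$ is $\mathbf V$-computable, nothing is rewritten. In that case $\Delta=0$ and $\Phi$ is the circuit used by Chen and Darwiche.

Neither circuit needs to list the monomials of (5). Fix a jointree (tree decomposition) over $\mathbf D$ with at most $n$ clusters, such that each set $(\mathbf D_j\cup\mathrm{pa}(\mathbf D_j))\setminus\mathbf X$ lies in a cluster. Let $W$ be the largest number of instantiations of a cluster. We always have $W\le N$.

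**Proposition 4.** *Both $\Phi$ and $\Delta$ have c-circuits of size $O(nW^3)$, which can be constructed in time polynomial in $W$ and the size of $G$.*

### 4.2 Invariance Testing

The second part of the next proposition is the main step toward completeness.

**Proposition 5.**

1. *If a model $M$ has $\Pr(\mathbf V)>0$, then another model has the same $\Pr(\mathbf V)$ iff it agrees with $M$ on all known atoms.*
2. *If $M$ is regular, then every real vector sufficiently close to its atom vector is the atom vector of a regular model.*

**Theorem 1.** *For every admissible constraint $\mathcal P$, the following are equivalent.*

- *(a) $\Pr_{\mathbf x}(\mathbf y)$ is identifiable wrt $\langle G,\mathbf V,\mathcal M[\mathcal P]\rangle$.*
- *(b) Some c-circuit computes $\Pr_{\mathbf x}(\mathbf y)$ on $\mathcal M[\mathcal P]$. That is, the c-component method finds an invariant-cut on some AC for the effect.*
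- *(c) The circuit $\Phi$ computes $\Pr_{\mathbf x}(\mathbf y)$ on $\mathcal M[\mathcal P]$.*
- *(d) $\Delta(P)=0$ for all $P\in\mathcal P$.*

*The implications (d) $\Rightarrow$ (c) $\Rightarrow$ (b) $\Rightarrow$ (a) hold for every observational constraint.*

The theorem of Chen and Darwiche is the equivalence of (a) and (b) in the second case of Proposition 2. Condition (c) removes the search for a suitable AC, since $\Phi$ does not depend on $\mathcal P$. Condition (d) gives the following tests.

**Corollary 1.** *An effect is identifiable at a regular distribution $P$ iff $\Delta(P)=0$, and its value is then $\Phi(P)$. Both numbers can be computed from the table of $P$ with $O(nN^3)$ arithmetic operations.*

**Corollary 2.** *Consider a satisfiable constraint consisting of strict positivity and rational linear equations on the CPTs of unconfounded variables. Identifiability under this constraint can be decided by a randomized algorithm with one-sided error, in time polynomial in $W$ and the input size.*

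When $\Delta$ is not zero, it measures how far the effect is from being identifiable. Let $\omega(P)$ be the supremum minus the infimum of $\Pr_{\mathbf x}(\mathbf y)$ over the models that induce $P$. Let $\mu$ be the number of nonconstant monomials in (5).

**Proposition 6.** *Every strictly positive $P$ induced by $G$ satisfies $\omega(P)\le\sqrt{\mu\,\Delta(P)}$. For each regular $P^\star$ there is $\kappa>0$ such that $\omega(P)\ge\kappa\sqrt{\Delta(P)}$ for all $P$ that are induced by $G$ and sufficiently close to $P^\star$.*

## 5 Finding Barriers to Identifiability

Chen and Darwiche exhibit two kinds of classically unidentifiable effects. The effect in their Proposition 1 is identifiable at some strictly positive distributions, while the effect in their Proposition 2 is identifiable at none. For regular distributions, we now distinguish the two kinds in every graph.

A connected set $\mathbf T$ has a smallest $\mathbf V$-computable superset $\mathrm{cl}(\mathbf T)$, known as its intrinsic closure (Shpitser et al. 2011). To compute it, start from $\mathbf V$. Repeatedly delete a leaf outside $\mathbf T$ or pass to the c-component containing $\mathbf T$, until the set cannot be reduced further.

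**Definition 7.** A connected set $\mathbf T\subseteq\mathbf D$ is *exposed* if $\mathrm{cl}(\mathbf T)\not\subseteq\mathbf D$. A *barrier* is a nonempty set $\mathbf A\subseteq\mathbf D$ such that every leaf of $\mathbf A$ is in $\mathbf Y$ and every c-component of $\mathbf A$ is exposed.

**Theorem 2.** *The following are equivalent.*

- *(a) $\Pr_{\mathbf x}(\mathbf y)$ is identifiable at some regular distribution.*
- *(b) It is identifiable at every strictly positive distribution in which the observed variables are mutually independent.*
- *(c) There is no barrier.*

*Condition (c) can be tested in time polynomial in the size of $G$. Start from $\mathbf D$, and repeatedly delete a leaf outside $\mathbf Y$ or a c-component that is not exposed. There is no barrier iff this ends with the empty set.*

Classical identifiability fails as soon as there is one exposed set. Theorem 2 shows that the effect is still identifiable at some regular distribution, unless exposed sets reach the outcomes without passing through any other variable.

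## 6 Exploiting Observational Constraints: Examples

We write $A\leftrightarrow B$ for a hidden parent shared by $A$ and $B$.

### 6.1 Beyond Context-Specific Independence

Proposition 1 of Chen and Darwiche concerns the graph with $X\leftrightarrow A\leftrightarrow B\leftrightarrow C$, $X\to C$, and $A,B,C\to Y$. Let the observed variables be binary. The c-components of $\mathbf D$ are $\{Y\}$ and $\mathbf T=\{A,B,C\}$. The set $\mathbf T$ is not $\mathbf V$-computable, but its connected proper subsets are. The only free atom in (5) is therefore the entry of $Q[\mathbf T]$ with $A=B=C=1$ and $X=x$. This gives

$$\Delta=\Big(\sum_{a,b,c}(-1)^{a+b+c}\Pr(y\mid a,b,c)\Big)^2 .$$

Under strict positivity, a constraint on the CPT of $Y$ identifies $\Pr_x(y)$ iff it forces this one sum to vanish. Equivalently, it must force the form $\Pr(y\mid a,b,c)=f(a,b)+g(a,c)+h(b,c)$. In that case

$$\Pr\nolimits_x(y)=\sum_{a,b}f(a,b)\Pr(a,b)+\sum_{a,c}g(a,c)\Pr(a)\Pr(c\mid x)+\sum_{b,c}h(b,c)\Pr(b,c\mid x).$$

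The two CSIs used by Chen and Darwiche impose four equations, which together imply this one. The table $\Pr(y\mid a,b,c)=(1+a+2b+4c)/10$ also identifies the effect, although it has no CSI.

### 6.2 A Fully-Known Distribution

Consider the graph with $X\leftrightarrow A$, $X\to A\to B\to Y$ and $X\to B$. Put $h(a)=\sum_b\Pr(b\mid x,a)\Pr(y\mid b)$. The free atoms in (5) are the entries $Q[\{A\}](a,x)$ with $a\ne0$, and

$$\Phi=h(0),\qquad\Delta=\sum_{a\neq0}\big(h(a)-h(0)\big)^2 .$$

So $\Pr_x(y)$ is identifiable at a regular distribution exactly when $h$ is constant. The numbers in Section 6.3 of Chen and Darwiche give $h\equiv0.28$, the value they obtain by simplifying their AC.

### 6.3 Barriers

In the graph with $X\to Y$ and $X\leftrightarrow Y$, the set $\{Y\}$ is a barrier. Every strictly positive distribution is regular here, because a model that ignores the hidden variable induces it. Theorem 2 therefore recovers Proposition 2 of Chen and Darwiche.

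A barrier may need several c-components. Take the edges $X_1\to A\to B\to Y$, $X_2\to B$, $X_1\leftrightarrow A\leftrightarrow Y$ and $X_2\leftrightarrow B$. For the effect $\Pr_{x_1x_2}(y)$, the set $\{Y\}$ is not exposed, but $\{A,Y\}$ and $\{B\}$ are. Their union is a barrier. If we remove $X_2\leftrightarrow B$, the procedure of Theorem 2 deletes $\{B\}$, then $A$, then $\{Y\}$. The effect is then identifiable at some regular distributions.

## 7 Conclusion

We showed that the c-component method is complete for all admissible constraints on the observational distribution, with one circuit for the effect and one for testing its identifiability. We also characterized the graphs in which some regular distribution identifies a given effect. The results do not cover zeros in $\Pr(\mathbf V)$ or constraints on hidden mechanisms, such as small hidden state spaces and CSIs that involve hidden parents. At a strictly positive distribution that is not regular, $\Delta(P)=0$ remains sufficient for identifiability but need not be necessary.

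## Appendix: Proofs

### Proof of Proposition 1

We recall the standard argument. CPT entries are at most $1$, so $Q[\mathbf S]\ge Q[\mathbf V]>0$ for every $\mathbf S$. Deleting a leaf is handled by (2).

Let $\mathbf T$ be a c-component of $\mathbf S$. Order $\mathbf S$ topologically as $S_1,S_2,\dots$, and put $\mathbf S^i=\{S_1,\dots,S_i\}$. By (2), each $Q[\mathbf S^i]$ is a marginal of $Q[\mathbf S]$. For $S_i\in\mathbf T$, (1) gives

$$\frac{Q[\mathbf S^i]}{Q[\mathbf S^{i-1}]}=\frac{Q[\mathbf S^i\cap\mathbf T]}{Q[\mathbf S^{i-1}\cap\mathbf T]}.$$

The product of these ratios is $Q[\mathbf T]$. Each step of a derivation thus takes $O(nN)$ operations with positive denominators, and there are at most $2^n\le N$ sets to compute. ∎

### Proof of Proposition 2

The first case is immediate, and the second is an instance of the third.

If $V$ is unconfounded, then $\{V\}$ is a c-component of $\mathbf V$ and $\theta_V=Q[\{V\}]$. Under strict positivity this CPT is positive and determined by $\Pr(\mathbf V)$. So the third case is an observational constraint.

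Take a model that satisfies it. Mix the CPT of each observed variable that has a hidden parent with the uniform CPT, giving the latter weight $\epsilon>0$. The constraint still holds. All observed variables now have positive CPTs, so the model is regular. Its distribution tends to the original one as $\epsilon\to0$. ∎

### Proof of Proposition 3

Write $e=\Pr_{X=1}(Y=1)$, $a_z=\Pr(X=1,Y=1\mid z)$ and $b_z=\Pr(X=1,Y=0\mid z)$. Since $Q[\{X,Y\}]\le Q[\{Y\}]$, we have $a_z\le e\le1-b_{z'}$ for all $z,z'$.

Let $\mathcal P$ consist of the strictly positive distributions induced by $G$ that satisfy $a_0+b_1=1$ or $a_1+b_0=1$. The first equation forces $e=a_0$, and the second forces $e=a_1$. Hence $e$ is identifiable.

Take any numbers with $0<a_1<a_0<1$ and $0<b_0<b_1=1-a_0$. Let $Z$ be uniform and $U$ binary, with

$$\Pr(U=1)=a_0,\qquad\Pr(X=1\mid z,U=1)=\frac{a_z}{a_0},\qquad\Pr(X=1\mid z,U=0)=\frac{b_z}{1-a_0}.$$

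Let $Y=U$ when $X=1$, and let $Y$ be uniform when $X=0$. This model realizes the given numbers and has $\Pr(X=0,y\mid z)=(1-a_z-b_z)/2>0$. Its distribution is therefore in $\mathcal P$. Exchanging the states of $Z$ gives a second family of models.

The nontrivial $\mathbf V$-computable c-factors are $\Pr(Z)$, $\Pr(X\mid Z)$, $\Pr(X,Y\mid Z)$, $\Pr(Z,X)$ and $\Pr(Z,X,Y)$. On both families, their entries are the same affine functions of $(a_0,a_1,b_0,b_1)$. A c-circuit for $e$ would thus give one polynomial $p(a_0,a_1,b_0,b_1)$ that equals $e$ on both families.

The first family fills a nonempty open subset of the hyperplane $a_0+b_1=1$, so $p=a_0$ on this whole hyperplane. Likewise, $p=a_1$ on the hyperplane $a_1+b_0=1$. The point $(0,1,0,1)$ lies on both hyperplanes, which gives $0=1$. ∎

### Proof of Proposition 4

**Lemma 1.** *Split an entry $Q[\mathbf S](\mathbf v)$ by (1), and then apply (4) repeatedly to any of the factors, multiplying out after each step. The process terminates. At every stage, the number of terms is at most the number of instantiations of $\mathbf S$. Each term is, up to sign, a product of entries of pairwise disjoint connected sets derivable from $\mathbf S$.*

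*In particular, $Q[\mathbf S](\mathbf v)$ is a polynomial in atoms of sets derivable from $\mathbf S$. This polynomial has degree at most $|\mathbf S|$ and is the same for all models.*

*Proof.* Rule (4) preserves the stated form of the terms. Call a variable *pending* in a term if it belongs to the set of some factor and has state $0$ in that factor. A step at $L$ replaces one term by as many terms as $L$ has states. In each new term, the pending variables are the old ones without $L$.

By induction on the number of pending variables, the process terminates, and a term produces at most as many terms as its pending variables have instantiations. When no step applies, all factors are atoms. ∎

*Proof of Proposition 4.* The rewriting of Section 4.1 gives

$$Q[\mathbf D_j](\mathbf x,\mathbf d)=\sum_{m_j}c_j(m_j,\mathbf d)\,m_j,$$

where $m_j$ ranges over monomials in free atoms of subsets of $\mathbf D_j$. For each $j$ there are at most $W$ entries to expand. By Lemma 1, each has at most $W$ terms, with at most $|\mathbf D_j|$ factors per term. So c-circuits of total size $O(nW^2)$ compute all the coefficients $c_j$ that occur.

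Different values of $j$ involve disjoint sets of atoms. Each $m$ in (5) therefore factors uniquely as $m_1\cdots m_k$, and

$$C_m=\sum_{\mathbf d}\prod_jc_j(m_j,\mathbf d).$$

Put $K_j(\mathbf d,\mathbf d')=\sum_{m_j}c_j(m_j,\mathbf d)\,c_j(m_j,\mathbf d')$. This table has at most $W^2$ entries, each a sum of at most $W$ products. We obtain

$$\Phi=\sum_{\mathbf d}\prod_jc_j(1,\mathbf d),\qquad\Delta=\sum_{\mathbf d,\mathbf d'}\prod_jK_j(\mathbf d,\mathbf d')-\Phi^2 .$$

Elimination along the jointree (Darwiche 2003) gives a circuit of size $O(nW)$ for the first sum. The same jointree, with each variable paired with its primed copy, gives size $O(nW^2)$ for the second. The total size, including the tables $K_j$, is $O(nW^3)$. Each step of the construction takes polynomial time. ∎

### Proof of Proposition 5

We denote an entry of a connected set by $\alpha=(\mathbf T_\alpha,\mathbf v^\alpha)$. For a state $s$, let $\bar s=0$ if $s\ne0$, and let $\bar0=1$. For $V\in\mathbf T_\alpha$ define

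$$g_{\alpha,V}(\mathbf v)=\mathbb 1\big[\mathbf v\text{ agrees with }\mathbf v^\alpha\text{ on }\mathrm{pa}(V)\big]\cdot\Big(\mathbb 1[v_V=v^\alpha_V]-\mathbb 1\big[v_V=\overline{v^\alpha_V}\big]\Big),$$

and put $g_\alpha=\prod_{V\in\mathbf T_\alpha}g_{\alpha,V}$. Each $g_{\alpha,V}$ sums to zero over the states of $V$.

**Lemma 2.** *Let $M$ be a regular model and let $\mathcal E$ be a set of entries of connected sets. For all $t\in\mathbb R^{\mathcal E}$ sufficiently close to $0$, there is a regular model $M_t$ whose c-factors are*

$$Q_t[\mathbf S](\mathbf v)=\sum_{\mathcal F}R_{\mathbf S,\mathbf T_{\mathcal F}}(\mathbf v)\prod_{\alpha\in\mathcal F}t_\alpha\,g_\alpha(\mathbf v).\tag{6}$$

*Here $\mathcal F$ ranges over the subsets of $\mathcal E$ whose sets $\mathbf T_\alpha$ are pairwise disjoint and contained in $\mathbf S$, and $\mathbf T_{\mathcal F}$ is the union of these sets. The functions $R_{\mathbf S,\mathbf B}$ are strictly positive and do not depend on $t$, and $R_{\mathbf S,\emptyset}$ is the c-factor $Q[\mathbf S]$ of $M$.*

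*Proof.* Let $\mathbf u^\star$ witness regularity. Then $\Pr(\mathbf u^\star)>0$ and $\theta_V(\mathbf v,\mathbf u^\star)>0$ for all $V$ and $\mathbf v$. Let $I_V(\mathbf u)$ indicate that $\mathbf u$ agrees with $\mathbf u^\star$ on the hidden parents of $V$.

For each $\alpha$, choose a spanning tree of $\mathbf T_\alpha$ in which adjacent variables share a hidden parent. For each edge of each tree, create a new independent uniform sign in $\{-1,1\}$. Append this sign to the state of one hidden parent shared by the ends of the edge. Let $\sigma_{\alpha,V}$ be the product of the signs on the edges at $V$ in the tree of $\alpha$. It is a function of the hidden parents of $V$. For $\mathbf B\subseteq\mathbf T_\alpha$,

$$\mathbb E\prod_{V\in\mathbf B}\sigma_{\alpha,V}=\begin{cases}1&\text{if }\mathbf B=\emptyset\text{ or }\mathbf B=\mathbf T_\alpha,\\0&\text{otherwise.}\end{cases}\tag{7}$$

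Indeed, in the first case every sign occurs an even number of times. In the second case, some edge has exactly one end in $\mathbf B$, and its sign occurs once.

Choose real numbers $s_{\alpha,V}$ of absolute value $|t_\alpha|^{1/|\mathbf T_\alpha|}$ such that $\prod_{V\in\mathbf T_\alpha}s_{\alpha,V}=t_\alpha$. Give $V$ the CPT

$$\theta_V(\mathbf v,\mathbf u)+I_V(\mathbf u)\sum_{\alpha:\,V\in\mathbf T_\alpha}s_{\alpha,V}\,\sigma_{\alpha,V}\,g_{\alpha,V}(\mathbf v).$$

This expression depends only on $V$ and its parents, and it sums to $1$ over the states of $V$. Only entries with $I_V(\mathbf u)=1$ change, and these are positive in $M$. For small $t$ we therefore get a model. It is regular, as witnessed by $\mathbf u^\star$ together with any values of the signs.

Multiply these CPTs over $V\in\mathbf S$ and expand. In each term, every $V$ selects either $\theta_V$ or one $\alpha$. Signs belonging to different $\alpha$ are independent. By (7), a term survives averaging over the signs only if each $\alpha$ is selected by all of $\mathbf T_\alpha$ or by no variable. Averaging the surviving terms over $\mathbf u$ gives (6), with

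$$R_{\mathbf S,\mathbf B}(\mathbf v)=\sum_{\mathbf u}\Pr(\mathbf u)\prod_{V\in\mathbf B}I_V(\mathbf u)\prod_{V\in\mathbf S\setminus\mathbf B}\theta_V(\mathbf v,\mathbf u).$$

All summands are nonnegative, and the one for $\mathbf u^\star$ is positive. ∎

*Proof of Proposition 5.* For the first part, equal distributions give equal known atoms by Proposition 1. The converse follows from Lemma 1 with $\mathbf S=\mathbf V$.

For the second part, let $\mathcal E$ in Lemma 2 be the set of all atoms. Clearly $g_\beta(\mathbf v^\beta)=1$. We claim that $g_\alpha(\mathbf v^\beta)=0$ whenever $\alpha\neq\beta$ are atoms of the same set $\mathbf T$. This is immediate if they differ on $\mathrm{pa}(\mathbf T)$. Otherwise they differ at a leaf $L$ of $\mathbf T$. Both states of $L$ are nonzero, so $v_L^\beta$ equals neither $v^\alpha_L$ nor $\overline{v^\alpha_L}=0$. Hence $g_{\alpha,L}(\mathbf v^\beta)=0$, which proves the claim.

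By (6), the value of the atom $\beta$ in $M_t$ is therefore

$$q_\beta(t)=q_\beta(0)+\rho_\beta\,t_\beta+h_\beta(t),\qquad\text{where }\rho_\beta=R_{\mathbf T_\beta,\mathbf T_\beta}(\mathbf v^\beta)>0 .$$

Here $h_\beta$ is a polynomial with no constant term, and it involves only those $t_\alpha$ with $\mathbf T_\alpha\subsetneq\mathbf T_\beta$.

Given a target vector $q'$, we can thus solve $q(t)=q'$ for $t$ in order of increasing $|\mathbf T_\beta|$. The solution is a polynomial function of $q'$ that vanishes at $q'=q(0)$. For $q'$ near $q(0)$, the solution is small enough for Lemma 2, and $M_t$ has atom vector $q'$. ∎

### Proof of Theorem 1

If (d) holds, then every $C_m$ with $m\neq1$ vanishes on $\mathcal M[\mathcal P]$, and (5) gives (c). Condition (c) implies (b) by Proposition 4, and (b) implies (a) by Proposition 1. None of these steps uses admissibility.

Assume (a). Let $P\in\mathcal P$ be induced by a regular model $M$. Regard

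$$F_P(z)=\sum_mC_m(P)\,m(z)$$

as a polynomial in the vector $z$ of free atoms. By the second part of Proposition 5, every $z$ in some open ball is realized by a model with the same known atoms as $M$. By the first part, this model induces $P$. By (5), its effect is $F_P(z)$.

Condition (a) now implies that $F_P$ is constant on an open ball. So $C_m(P)=0$ for all $m\ne1$, that is, $\Delta(P)=0$. Finally, $\Delta$ is continuous by Proposition 1, and the regular members of $\mathcal P$ are dense in $\mathcal P$. This gives (d). ∎

### Proof of Corollary 1

Apply Theorem 1 to $\mathcal P=\{P\}$. The operation count follows from Propositions 1 and 4, since $W\le N$. ∎

### Proof of Corollary 2

For an unconfounded variable, the CPT entries with a nonzero state are atoms. Each remaining entry is one minus a sum of atoms. The given equations thus define a rational affine subspace $\Lambda$ of the space of atom vectors.

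Use Lemma 1 to expand every input of the circuit for $\Delta$ into atoms. This gives a circuit of size polynomial in $n$ and $W$, which computes a polynomial $\tilde\Delta$ of degree at most $2n$.

We claim that the effect is identifiable iff $\tilde\Delta$ vanishes on $\Lambda$. If it vanishes, then condition (d) of Theorem 1 holds. Conversely, suppose the effect is identifiable. By Proposition 2, some regular model satisfies the constraint. By Proposition 5, all points of $\Lambda$ near its atom vector come from regular models, and these models also satisfy the constraint. By Theorem 1, $\tilde\Delta$ vanishes on a nonempty open subset of $\Lambda$, and hence on all of $\Lambda$.

Keep only the atoms that occur in the circuit or in the equations, and parameterize $\Lambda$ by Gaussian elimination. Draw the parameters independently and uniformly from $\{1,\dots,4n\}$, and evaluate $\tilde\Delta$. A nonzero polynomial of degree at most $2n$ vanishes at such a point with probability at most $1/2$ (Schwartz 1980). Every node of the circuit computes a sum of at most exponentially many signed monomials of degree at most $2n$. All numbers in the evaluation therefore have polynomial length. ∎

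### Proof of Proposition 6

Each monomial in (5) takes values in $[0,1]$. Hence

$$\omega(P)\le\sum_{m\ne1}|C_m(P)|\le\sqrt{\mu\,\Delta(P)}.$$

For the lower bound, take a regular model that induces $P^\star$. By Proposition 5, there are closed cubes $B_1$ and $B_2$ of positive radius, centered at its known and free atoms, such that every point of $B_1\times B_2$ is realized by a model.

Let $P$ be induced by $G$ and close to $P^\star$. Then $P$ is strictly positive, and its known atoms lie in $B_1$ by Proposition 1. So every $z\in B_2$ is realized by a model that induces $P$, and

$$\omega(P)\ge\max_{B_2}F_P-\min_{B_2}F_P .$$

The right side is a norm of the coefficient vector $(C_m(P))_{m\ne1}$, because a nonconstant polynomial is not constant on a cube. This norm does not depend on $P$. All norms on $\mathbb R^\mu$ are equivalent, so the right side is at least $\kappa\sqrt{\Delta(P)}$ for a fixed $\kappa>0$. ∎

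### Proof of Theorem 2

**Lemma 3.** *For a connected set $\mathbf T$, the procedure of Section 5 returns the smallest $\mathbf V$-computable superset of $\mathbf T$. Moreover:*

1. *no $\mathbf V$-computable subset of $\mathbf D$ contains an exposed set;*
2. *if a connected set $\mathbf T\subseteq\mathbf D$ is not exposed, then none of its connected subsets is exposed;*
3. *a connected set that is derivable from $\mathbf D$ and is not $\mathbf V$-computable is exposed.*

*Proof.* Let $\mathbf C$ be the output of the procedure. It is $\mathbf V$-computable and connected, it contains $\mathbf T$, and all its leaves lie in $\mathbf T$.

We claim that if $\mathbf C\subseteq\mathbf R$ and $\mathbf S\supseteq\mathbf T$ is derivable from $\mathbf R$, then $\mathbf C\subseteq\mathbf S$. Follow the derivation, and suppose the current set contains $\mathbf C$. A deleted leaf lies outside $\mathbf T$. It cannot lie in $\mathbf C$, since it would then be a leaf of $\mathbf C$. A c-component that contains $\mathbf T$ contains all of the connected set $\mathbf C$. This proves the claim.

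Taking $\mathbf R=\mathbf V$ shows that $\mathbf C$ is the smallest $\mathbf V$-computable superset of $\mathbf T$. Statements 1 and 2 follow from this minimality. For statement 3, suppose $\mathbf T$ is derivable from $\mathbf D$ and is not exposed. Taking $\mathbf R=\mathbf D$ and $\mathbf S=\mathbf T$ gives $\mathbf C=\mathbf T$, so $\mathbf T$ is $\mathbf V$-computable. ∎

*Proof of Theorem 2.*

**(b) ⇒ (a).** The uniform distribution is induced by uniform CPTs, so it is regular.

**(a) ⇒ (c).** Suppose the effect is identifiable at the distribution of a regular model $M$. By Theorem 1, all $C_m$ with $m\neq1$ vanish in $M$. Suppose also that $\mathbf A$ is a barrier, with c-components $\mathbf T_1,\dots,\mathbf T_r$. Fix an instantiation $\mathbf v^\star$ that agrees with $\mathbf x,\mathbf y$, and apply Lemma 2 to the entries $\alpha_j=(\mathbf T_j,\mathbf v^\star)$.

The coefficients $C_m$ involve only $\mathbf V$-computable subsets of $\mathbf D$. By Lemma 3, none of these subsets contains any $\mathbf T_j$. By (6), the $C_m$ therefore have the same values in $M_t$ as in $M$, even though $M_t$ may induce a different distribution. Since (5) holds in every model, the effect in $M_t$ does not depend on $t$.

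On the other hand, (3) and (6) express this effect as a polynomial in $t$, in which $t_{\alpha_1}\cdots t_{\alpha_r}$ has coefficient

$$\sum_{\mathbf d}R_{\mathbf D,\mathbf A}(\mathbf x,\mathbf d)\prod_{j=1}^rg_{\alpha_j}(\mathbf x,\mathbf d).$$

The product is zero unless $(\mathbf x,\mathbf d)$ agrees with $\mathbf v^\star$ on $\mathrm{pa}(\mathbf A)$. In that case it also agrees with $\mathbf v^\star$ on all of $\mathbf A$, because $\mathbf A\setminus\mathrm{pa}(\mathbf A)\subseteq\mathbf Y$. The product then equals $1$. This case occurs for the restriction of $\mathbf v^\star$, and $R_{\mathbf D,\mathbf A}>0$. So the coefficient is positive, which is a contradiction.

**(c) ⇒ (b).** Let $P=\prod_Vp_V$ be a strictly positive product distribution. It is induced by the regular model $M_0$ with $\theta_V=p_V$. By Lemma 3, atoms of exposed sets are free, and they include all free atoms that occur in (5).

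Use Proposition 5 to move the atoms of exposed sets to arbitrary nearby values while keeping all other atoms fixed. The resulting model $M$ induces $P$. It suffices to show that its effect is always $\prod_{Y\in\mathbf Y}p_Y(y)$. For then $F_P$ is constant on an open set, so $\Delta(P)=0$ and Theorem 1 applies.

For $\mathbf A\subseteq\mathbf D$, define in $M$

$$w_{\mathbf A}=\sum_{\mathbf u}\Pr(\mathbf u)\prod_{V\in\mathbf A}(\theta_V-p_V)=\sum_{\mathbf S\subseteq\mathbf A}Q[\mathbf S]\prod_{V\in\mathbf A\setminus\mathbf S}(-p_V).$$

Substituting $\theta_V=(\theta_V-p_V)+p_V$ into (3) gives

$$\Pr\nolimits_{\mathbf x}(\mathbf y)=\sum_{\mathbf A\subseteq\mathbf D}\ \sum_{\mathbf d}w_{\mathbf A}\prod_{V\in\mathbf D\setminus\mathbf A}p_V .\tag{8}$$

A nonempty $\mathbf A$ is not a barrier, so one of two cases holds.

- Some leaf $L$ of $\mathbf A$ lies outside $\mathbf Y$. In the term for $\mathbf A$, the state of $L$ occurs only in the factor $\theta_L-p_L$. This factor sums to zero over $L$, so the term vanishes.
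- Some c-component $\mathbf T$ of $\mathbf A$ is not exposed. As in (1), $w_{\mathbf T}$ is a factor of $w_{\mathbf A}$. By Lemma 1, $w_{\mathbf T}$ is a polynomial in atoms of connected subsets of $\mathbf T$. By Lemma 3, none of these atoms was moved. So $w_{\mathbf T}$ has the same value as in $M_0$, which is $0$.

Only $\mathbf A=\emptyset$ remains in (8), and it contributes $\prod_{Y\in\mathbf Y}p_Y(y)$.

**The deletion procedure.** Suppose a barrier $\mathbf A$ is contained in the current set. A leaf of the current set that belongs to $\mathbf A$ is a leaf of $\mathbf A$, so it lies in $\mathbf Y$. A c-component of the current set that meets $\mathbf A$ contains a c-component of $\mathbf A$, so it is exposed by Lemma 3. Hence no member of a barrier is ever deleted. Conversely, a nonempty set at which the procedure stops is a barrier by definition. There are at most $n$ deletions, and each requires at most $n$ closure computations. ∎
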